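\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\dd}{\,\mathrm{d}}

\title{The mean-field limit of Stein transport by coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein transport \citep{N} computes its velocity field by kernel ridge regression. Its mean-field theorem says that this field converges in the kernel norm when the particles converge in Wasserstein distance. We give a short proof under the original hypotheses: after a coupling, all the regression problems act between the same two Hilbert spaces, and the theorem reduces to the continuity of operator inversion. The companion consistency theorem turns out to be false as stated, and we give a one-dimensional counterexample. We determine exactly when its conclusion holds, and prove that conclusion, without spectral theory, for a class of kernels containing the Gaussian, inverse multiquadric and differentiable Mat\'ern kernels.
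\end{abstract}

\noindent\textbf{Keywords:} Stein transport $\cdot$ Kernel ridge regression $\cdot$ Couplings $\cdot$ Universality

\section{Introduction}

One way to sample from a Bayesian posterior is to move particles along the tempered densities $\pi_t\propto e^{-th}\pi_0$, where $\pi_0$ is the prior and $h$ the negative log-likelihood. At each time, the required velocity field solves a first-order linear equation, the Stein equation. \citet{N} proposed to solve it by regularised least squares at the particle positions, over a reproducing kernel Hilbert space (RKHS).

That paper supports the method with two theorems. Theorem 1 states that the fitted field converges to its mean-field counterpart as the number $N$ of particles grows. Theorem 2 deduces that the residual in the Stein equation becomes arbitrarily small, provided that the RKHS is dense in $L^2$.

The original proof of Theorem 1 has to compare an operator with values in $\R^N$ to one with values in $L^2$. It identifies both adjoints, applies a resolvent identity, and treats the resulting error terms with a limit theorem for Hilbert-space-valued integrals. However, Wasserstein convergence already provides a coupling of the particles with their limit. On the probability space of this coupling the two operators can be subtracted, and their difference tends to zero by the Cauchy--Schwarz inequality. This proves Theorem 1 at full strength.

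Theorem 2 cannot be proved as stated. The Stein operator takes a derivative, which density in $L^2$ does not control, and there is a counterexample with Gaussian prior and Gaussian likelihood. We replace the theorem by an exact criterion, and verify the criterion for all the standard kernels that \citet{N} lists as universal and that meet his smoothness requirement.

\paragraph{Outline.} Section \ref{sec:setting} fixes the setting. Section \ref{sec:main} presents the mean-field theorem, the counterexample and the corrected consistency theorem. Section \ref{sec:geometry}, which is independent of these results, shortens the proof of the optimal transport interpretation of the method. Section \ref{sec:related} discusses earlier work and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendices; they use no result of \citet{N}.

\section{The Stein equation and its regression problems}
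\label{sec:setting}

Let $\pi\in C^1(\R^d)$ be a strictly positive probability density and let $h:\R^d\to\R$ be continuous. The Stein equation for a vector field $v$ is
\[
S_\pi v=h-\int h\dd\pi,\qquad\text{where}\qquad
S_\pi v:=\frac1\pi\nabla\cdot(\pi v)=\nabla\log\pi\cdot v+\nabla\cdot v.
\]
Let $k$ be a symmetric positive semi-definite kernel on $\R^d$ with continuous mixed derivatives $\partial_{x_i}\partial_{y_j}k$, and let $\Hk$ be its RKHS. Norms and inner products without a subscript refer to the space of vector fields $\Hk^d$.

\begin{assumption}
\label{ass:basic}
Both $h$ and $|\nabla\log\pi|$ belong to $L^2(\pi)$, and $k$ is bounded together with its derivatives of order at most one in each argument.
\end{assumption}

This is Assumption 1 of \citet{N}. We have spelled out that the derivative bound includes $\partial_{x_i}\partial_{y_j}k$, as it does in Lemmas 2 and 3 and in the proof of Theorem 1 there.

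\paragraph{Preliminaries on kernels.} We use two textbook facts from \citet{SC}.
\begin{itemize}
\item[(K1)] The maps $x\mapsto k(\cdot,x)$ and $x\mapsto\partial_{x_i}k(\cdot,x)$ are continuous into $\Hk$. Every $f\in\Hk$ is $C^1$, and these two elements represent the functionals $f\mapsto f(x)$ and $f\mapsto\partial_if(x)$. Their squared norms are $k(x,x)$ and $\partial_{x_i}\partial_{y_i}k(x,y)|_{y=x}$ (Lemma 4.34 and Corollary 4.36).
\item[(K2)] If $k(x,y)=\langle\Phi(x),\Phi(y)\rangle_E$ for a map $\Phi$ into a real Hilbert space $E$, then $\langle g,\Phi(\cdot)\rangle_E\in\Hk$ for every $g\in E$ (Theorem 4.21).
\end{itemize}
By (K1) and Assumption \ref{ass:basic}, the map $u(x):=k(\cdot,x)\nabla\log\pi(x)+\nabla_xk(\cdot,x)$ is continuous from $\R^d$ to $\Hk^d$, and
\begin{equation}
\label{eq:u}
(S_\pi v)(x)=\langle u(x),v\rangle,\qquad \|u(x)\|\le C\bigl(1+|\nabla\log\pi(x)|\bigr).
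\end{equation}
In particular, $S_\pi:\Hk^d\to L^2(\pi)$ is bounded. Here and below, $C$ is a finite constant whose value may change.

Given points $X^1,X^2,\ldots\in\R^d$, write $\pi^{(N)}=\frac1N\sum_{i=1}^N\delta_{X^i}$ and $\pi^{(\infty)}=\pi$. The finite-particle and mean-field problems then have a common form.

\begin{problem}[Regression for the Stein equation]
For $\lambda>0$ and $N\in\mathbb N\cup\{\infty\}$, find the minimiser $v^*_{N,\lambda}\in\Hk^d$ of
\[
J_{N,\lambda}(v):=\int(S_\pi v-h_{0,N})^2\dd\pi^{(N)}+\lambda\|v\|^2,
\qquad h_{0,N}:=h-\int h\dd\pi^{(N)}.
\]
\end{problem}

\section{Mean-field limit and consistency}
\label{sec:main}

\subsection{The infinite-particle limit}

The following is Theorem 1 of \citet{N}.

\begin{thm}[Mean-field limit]
\label{thm:limit}
Let Assumption \ref{ass:basic} hold. Suppose that, for some $p>1$,
\begin{equation}
\label{eq:growth}
|\nabla\log\pi(x)|+|h(x)|\le C(1+|x|^{p/2}),\qquad x\in\R^d,
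\end{equation}
and that $\pi^{(N)}\to\pi$ in the Wasserstein distance $W_p$. Then, for every $\lambda>0$, the minimisers exist, are unique, and satisfy
\[
\|v^*_{N,\lambda}-v^*_{\infty,\lambda}\|\xrightarrow{N\to\infty}0.
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:limit}. A coupling turns $J_{N,\lambda}$ into a Tikhonov functional whose operator and data converge in norm.
\end{proof}

\subsection{The role of universality}

Call the method \emph{consistent} if for every $\varepsilon>0$ there are $\lambda>0$ and $N_0$ such that
\[
\|S_\pi v^*_{N,\lambda}-h_{0,\infty}\|_{L^2(\pi)}<\varepsilon\qquad\text{for all }N>N_0.
\]
Theorem 2 of \citet{N} asserts consistency under the hypotheses of Theorem \ref{thm:limit} and the following one.

\begin{assumption}[$L^2$-universality]
\label{ass:L2}
$\Hk^d$ is a dense subspace of $(L^2(\pi))^d$.
\end{assumption}

These hypotheses are not sufficient.

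\begin{proposition}[Counterexample]
\label{prop:counter}
Let $d=1$ and
\[
\pi=\mathcal N(0,1),\qquad h(x)=\tfrac12(x-1)^2,\qquad k(x,y)=\tanh(x)\tanh(y)\,e^{-(x-y)^2/2}.
\]
Then Assumptions \ref{ass:basic} and \ref{ass:L2} hold. The other hypotheses of Theorem \ref{thm:limit} hold with $p=4$, for almost every sequence of independent samples from $\pi$. Nevertheless,
\[
\|S_\pi v-h_{0,\infty}\|_{L^2(\pi)}>\tfrac34\qquad\text{for every }v\in\Hk.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:counter}. Every field in $\Hk$ vanishes at the origin, whereas tempering has to move mass across it.
\end{proof}

\begin{remark}[The gap in the original argument]
Lemma 5 of \citet{N} claims that only constants are orthogonal to $S_\pi\Hk^d$. Its proof examines only smooth, compactly supported functions, and a nonzero closed subspace of $L^2(\pi)$ need not contain any of these except $0$. In Proposition \ref{prop:counter}, the orthogonal complement contains the sign function.
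\end{remark}

\subsection{Consistency}

To repair the statement, we let the approximation include one derivative. On the space $C_b^1(\R^d)$ of bounded $C^1$ functions with bounded gradient, which contains $\Hk$, put
\[
\|f\|_{1,\pi}^2:=\int\Bigl((1+|\nabla\log\pi|^2)f^2+|\nabla f|^2\Bigr)\dd\pi.
\]

\begin{assumption}[First-order universality]
\label{ass:H1}
Every $f\in C_c^1(\R^d)$ is a $\|\cdot\|_{1,\pi}$-limit of elements of $\Hk$.
\end{assumption}

\begin{thm}[Consistency]
\label{thm:consistency}
Under the hypotheses of Theorem \ref{thm:limit}, let $\delta:=\inf_{v\in\Hk^d}\|S_\pi v-h_{0,\infty}\|_{L^2(\pi)}$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ and every sufficiently small $\lambda>0$, there is $N_0$ such that
\[
\delta\le\|S_\pi v^*_{N,\lambda}-h_{0,\infty}\|_{L^2(\pi)}<\delta+\varepsilon\qquad\text{for all }N>N_0.
\]
The method is consistent if and only if $\delta=0$.
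\item[(ii)] If Assumption \ref{ass:H1} holds, then $\delta=0$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:consistency}.
\end{proof}

For the usual kernels, Assumption \ref{ass:H1} is automatic.

\begin{proposition}[Translation-invariant kernels]
\label{prop:kernels}
Let Assumption \ref{ass:basic} hold, and suppose that
\[
k(x,y)=\int\cos\bigl(\omega\cdot(x-y)\bigr)\,\Lambda(\mathrm d\omega)
\]
for a finite positive measure $\Lambda$ with support $\R^d$. Then Assumption \ref{ass:H1} holds.
\end{proposition}

\begin{proof}
See Appendix \ref{app:kernels}. The statement is a variant of a universality result of \citet{SS}; we prove it directly.
\end{proof}

\begin{remark}[Examples]
Gaussian, inverse multiquadric and Mat\'ern kernels are positive mixtures of Gaussian kernels, so their spectral measures $\Lambda$ have full support. For these kernels, consistency therefore holds under the hypotheses of Theorem \ref{thm:limit} alone. The standing differentiability requirement, here as in \citet{N}, restricts the Mat\'ern family to smoothness $\nu>1$ and excludes the Laplace kernel.
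\end{remark}

\section{On infinitesimal Stein transport}
\label{sec:geometry}

The Stein distance \citep{Liu,DNS} is defined by
\[
d_k^2(\mu,\nu)=\inf\Bigl\{\int_0^1\|v_\tau\|^2\dd\tau:\ \partial_\tau\rho_\tau+\nabla\cdot(\rho_\tau v_\tau)=0,\ \rho_0=\mu,\ \rho_1=\nu\Bigr\}.
\]
As usual, curves of measures are weakly continuous and continuity equations hold in the sense of distributions. A \emph{Stein optimal transport map} is the time-one flow map $F$ of a minimising field $v\in C_b^1([0,1]\times\R^d;\R^d)$; it satisfies $F_\#\mu=\nu$.

For $\psi\in C_c^\infty(\R^d)$, let $\mathcal T_{k,\mu}\nabla\psi\in\Hk^d$ represent the functional $v\mapsto\int\nabla\psi\cdot v\dd\mu$, and let $V_\mu$ be the closure of the space of these fields.

\begin{proposition}[Derivative of the transport maps]
\label{prop:transport}
Let $k$ be as in Assumption \ref{ass:basic}. Let the probability measures $(\pi_t)_{|t|<\varepsilon}$ solve $\partial_t\pi_t+\nabla\cdot(\pi_tw_t)=0$, where $t\mapsto w_t\in\Hk^d$ is continuous and $w_0\in V_{\pi_0}$. If $F_t$ are Stein optimal transport maps from $\pi_0$ to $\pi_t$, then
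\[
\frac{F_t(x)-x}{t}\xrightarrow{t\downarrow0}w_0(x),\qquad\text{uniformly in }x\in\R^d.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:transport}.
\end{proof}

This contains Proposition 6 of \citet{N}, where $w_t=\mathcal T_{k,\pi_t}\nabla\phi_t$ with $\phi_t\in L^2(\pi_t)$. Indeed, that expression is defined by continuous extension from $C_c^\infty(\R^d)$, so $w_0\in V_{\pi_0}$.

\section{Related work}
\label{sec:related}

\subsection{Regression and couplings}

The original proof of Theorem \ref{thm:limit} adapts \citet{SZ}, and its limit theorem for Bochner integrals rests on \citet{HC}. Regarding a sampled regression problem as a perturbed Tikhonov problem is classical \citep{DRC}. The idea of comparing functions over different measures through a coupling is also known; it underlies the $TL^p$ spaces of \citet{GS}. \citet{EIT} prove quantitative Wasserstein stability of kernel regression for bounded responses and bounded Lipschitz features, conditions that $h$ and $u$ need not meet. Our simplification consists in applying the coupling to the sampling operators themselves. This makes the explicit adjoints, the Bochner limit theorem and the separate estimates for the centring of $h$ unnecessary.

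The comparison argument for Theorem \ref{thm:consistency}(i) is the standard treatment of approximation error \citep[Chapter 5]{SC}. It replaces the compactness lemma and the eigenfunction expansion of the original.

\subsection{Universality and geometry}

Universality with derivatives was developed by \citet{SS} and applied to Stein kernels by \citet{BSGM}. \citet{OCBG} study approximation by Stein kernels on bounded domains. \citet{PIKS} point out that density in $L^2$ is not enough for regression with differential constraints, and assume density in a Sobolev space on a compact domain. \citet{CWNK} also assume Sobolev density, and obtain excess-risk rates for a conditional variant of Stein transport with independent samples. Assumption \ref{ass:H1} belongs to this line of work. We are not aware of an earlier counterexample to the consistency theorem.

The proof of Proposition \ref{prop:transport} keeps the competitor curve and the flow estimate of \citet{N}, whose argument is modelled on \citet[Proposition 8.4.6]{AGS}. Expanding a square takes the place of arc-length reparametrisation, weak compactness and the Helmholtz decomposition.

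\section{Conclusion and limitations}
\label{sec:conclusion}

The mean-field theorem for Stein transport follows from one coupling and the continuity of the Tikhonov formula. Consistency is then equivalent to $h_{0,\infty}$ lying in the closure of $S_\pi\Hk^d$. This can fail under $L^2$-universality, but it holds for the standard smooth kernels. Like the original theorems, our results concern the regression problem at a fixed time. They give no rates and do not control the accumulation of errors along the particle flow.

\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:limit}}
\label{app:limit}

By the definition of $W_p$, there are couplings $\gamma_N$ of $\pi^{(N)}$ and $\pi$ with $\int|x-y|^p\dd\gamma_N\to0$. Draw $Y_\infty\sim\pi$, and then draw each $Y_N$ from the conditional law of $\gamma_N$ given $Y_\infty$. This gives random variables $Y_N\sim\pi^{(N)}$ on one probability space $\Omega$, with $Y_N\to Y_\infty$ in $L^p(\Omega)$. Since $u$ and $h$ are continuous,
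\[
D_N:=\|u(Y_N)-u(Y_\infty)\|^2+|h(Y_N)-h(Y_\infty)|^2
\]
tends to zero in probability. By \eqref{eq:u} and \eqref{eq:growth}, $D_N\le C(1+|Y_N|^p+|Y_\infty|^p)$. This bound is uniformly integrable because $Y_N$ converges in $L^p$. Hence $\E D_N\to0$.

For $N\in\mathbb N\cup\{\infty\}$, define a bounded operator $A_N:\Hk^d\to L^2(\Omega)$ and an element $b_N\in L^2(\Omega)$ by
\[
A_Nv:=\langle u(Y_N),v\rangle,\qquad b_N:=h(Y_N)-\E h(Y_N).
\]
By the Cauchy--Schwarz inequality, and because centring does not increase the $L^2$-norm,
\[
\|A_N-A_\infty\|_{\mathrm{op}}^2+\|b_N-b_\infty\|_{L^2(\Omega)}^2\le\E D_N\longrightarrow0.
\]
Now $J_{N,\lambda}(v)=\|A_Nv-b_N\|_{L^2(\Omega)}^2+\lambda\|v\|^2$. The operator $\lambda I+A_N^*A_N\ge\lambda I$ is invertible, and completing the square gives the unique minimiser
\[
v^*_{N,\lambda}=(\lambda I+A_N^*A_N)^{-1}A_N^*b_N,\qquad N\in\mathbb N\cup\{\infty\}.
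\]
Adjoints, products and inverses are continuous in operator norm, so $v^*_{N,\lambda}\to v^*_{\infty,\lambda}$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}
\label{app:counter}

The kernel is a product of two positive semi-definite kernels, and it is smooth and bounded with bounded derivatives. The score is $-x$ and $h$ is a nonnegative quadratic, so Assumption \ref{ass:basic} holds, as does \eqref{eq:growth} with $p=4$. For independent samples, the law of large numbers gives almost surely weak convergence of $\pi^{(N)}$ and convergence of fourth moments. Together these are equivalent to convergence in $W_4$ \citep[Proposition 7.1.5]{AGS}.

To check Assumption \ref{ass:L2}, let $f\in L^2(\pi)$ be orthogonal to every $k(\cdot,y)$. The function $g(x)=f(x)\tanh(x)\pi(x)$ is Lebesgue integrable, and its convolution with $e^{-x^2/2}$ vanishes at every $y\ne0$. Taking Fourier transforms gives $g=0$, hence $f=0$ almost everywhere.

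Finally, every $v\in\Hk$ is bounded, and $v(0)=0$ because $k(\cdot,0)=0$. Therefore
\[
\int\operatorname{sgn}(x)\,S_\pi v\dd\pi=\int\operatorname{sgn}(x)\,(\pi v)'(x)\dd x=-2\,\pi(0)\,v(0)=0.
\]
Since $h_{0,\infty}(x)=\frac12(x^2-1)-x$ and $\|\operatorname{sgn}\|_{L^2(\pi)}=1$, it follows that
\[
\|S_\pi v-h_{0,\infty}\|_{L^2(\pi)}\ge\int\operatorname{sgn}(x)\,(S_\pi v-h_{0,\infty})\dd\pi=\int|x|\dd\pi=0.797\ldots,
\]
as claimed. \qed

\subsection{Proof of Theorem \ref{thm:consistency}}
\label{app:consistency}

(i) The lower bound holds for all $N$ and $\lambda$ by the definition of $\delta$. Choose $w\in\Hk^d$ with $\|S_\pi w-h_{0,\infty}\|_{L^2(\pi)}<\delta+\varepsilon$. For all sufficiently small $\lambda$,
\[
\|S_\pi v^*_{\infty,\lambda}-h_{0,\infty}\|_{L^2(\pi)}^2\le J_{\infty,\lambda}(v^*_{\infty,\lambda})\le J_{\infty,\lambda}(w)<(\delta+\varepsilon)^2.
\]
By Theorem \ref{thm:limit} and the boundedness of $S_\pi$, we have $S_\pi v^*_{N,\lambda}\to S_\pi v^*_{\infty,\lambda}$ in $L^2(\pi)$. This gives the upper bound for large $N$. The two bounds together give the criterion for consistency.

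(ii) Let $\phi\in L^2(\pi)$ be orthogonal to $S_\pi\Hk^d$, and let $e_j$ be a coordinate vector. Since $\|S_\pi(fe_j)\|_{L^2(\pi)}\le\sqrt2\,\|f\|_{1,\pi}$, Assumption \ref{ass:H1} shows that $\phi$ is orthogonal to $S_\pi(fe_j)$ for every $f\in C_c^1(\R^d)$. Taking $f=\psi/\pi$ gives
\[
\int\phi\,\partial_j\psi\dd x=0\qquad\text{for all }\psi\in C_c^\infty(\R^d),\quad j=1,\ldots,d.
\]
As $\pi$ is positive and continuous, $\phi$ is locally integrable. Its distributional gradient vanishes, so it is constant and hence orthogonal to $h_{0,\infty}$. Thus $h_{0,\infty}\in(S_\pi\Hk^d)^{\perp\perp}=\overline{S_\pi\Hk^d}$, that is, $\delta=0$. \qed

\subsection{Proof of Proposition \ref{prop:kernels}}
\label{app:kernels}

Let $\mathcal V$ be the closure of $\Hk$ in $(C_b^1(\R^d),\|\cdot\|_{1,\pi})$. Write $f_n\rightsquigarrow f$ if $(f_n,\nabla f_n)$ is uniformly bounded and converges pointwise to $(f,\nabla f)$, where $f\in C_b^1(\R^d)$. Since $|\nabla\log\pi|\in L^2(\pi)$, dominated convergence shows that the linear space $\mathcal V$ is closed under $\rightsquigarrow$.

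Apply (K2) with $E=L^2(\Lambda;\R^2)$ and $\Phi(x)(\omega)=(\cos(\omega\cdot x),\sin(\omega\cdot x))$. Let $B_r$ be the ball of radius $r$ about an arbitrary $\omega_0\in\R^d$. Then $\Lambda(B_r)>0$, and the function
\[
f_r(x):=\frac1{\Lambda(B_r)}\int_{B_r}\cos(\omega\cdot x)\,\Lambda(\mathrm d\omega)
\]
belongs to $\Hk$. As $r\downarrow0$, we have $f_r\rightsquigarrow\cos(\omega_0\cdot x)$. The same holds for sines, so $\mathcal V$ contains all trigonometric polynomials.

If $g$ is $C^1$ and $L\mathbb Z^d$-periodic, its Fej\'er means converge to it uniformly together with their gradients, so $g\in\mathcal V$. Finally, for $f\in C_c^1(\R^d)$, the periodic functions $\sum_{m\in\mathbb Z^d}f(\cdot+Lm)$ converge to $f$ in the sense of $\rightsquigarrow$ as $L\to\infty$. Hence $f\in\mathcal V$. \qed

\section{Proof of Proposition \ref{prop:transport}}
\label{app:transport}

For $t>0$, let $(v^t_\tau)_{\tau\in[0,1]}$ be the minimising field that generates $F_t$, and put $\bar v_t:=t^{-1}\int_0^1v^t_\tau\dd\tau$. The curve $\tau\mapsto(\pi_{\tau t},tw_{\tau t})$ is a competitor in the definition of $d_k(\pi_0,\pi_t)$, so
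\begin{equation}
\label{eq:energy}
\|\bar v_t\|^2\le\frac1{t^2}\int_0^1\|v^t_\tau\|^2\dd\tau\le\int_0^1\|w_{\tau t}\|^2\dd\tau=\|w_0\|^2+o(1).
\end{equation}
By (K1), the supremum norm and the Lipschitz constant of any $v\in\Hk^d$ are at most $C\|v\|$. By \eqref{eq:energy}, $\int_0^1\|v^t_\tau\|\dd\tau=O(t)$. The trajectory $X_\tau$ of $v^t$ starting at $x$ therefore stays within $O(t)$ of $x$, and
\begin{equation}
\label{eq:flow}
F_t(x)-x=\int_0^1v^t_\tau(X_\tau)\dd\tau=t\,\bar v_t(x)+O(t^2),\qquad\text{uniformly in }x.
\end{equation}

For $\psi\in C_c^\infty(\R^d)$, compute $\int\psi\dd\pi_t-\int\psi\dd\pi_0$ in two ways. From $\pi_t=(F_t)_\#\pi_0$ and \eqref{eq:flow}, it equals $t\int\nabla\psi\cdot\bar v_t\dd\pi_0+O(t^2)$. From the continuity equation, it equals
\[
\int_0^t\!\!\int\nabla\psi\cdot w_s\dd\pi_s\dd s=t\int\nabla\psi\cdot w_0\dd\pi_0+o(t).
\]
Hence $\langle\bar v_t-w_0,\mathcal T_{k,\pi_0}\nabla\psi\rangle\to0$. Since $\bar v_t$ is bounded and $w_0\in V_{\pi_0}$, this yields $\langle\bar v_t,w_0\rangle\to\|w_0\|^2$. Together with \eqref{eq:energy},
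\[
\|\bar v_t-w_0\|^2=\|\bar v_t\|^2-2\langle\bar v_t,w_0\rangle+\|w_0\|^2\longrightarrow0.
\]
Convergence in $\Hk^d$ implies uniform convergence, so the claim follows from \eqref{eq:flow}. \qed

\end{document}
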